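\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sign}{\mathrm{sign}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[The minimal-norm subgradient in total variation denoising]{Following the minimal-norm subgradient in anisotropic total variation denoising is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For strongly convex objectives with $\ell_1$-regularization, linear convergence can be obtained by moving along the subgradient of minimal norm and treating sign changes with care. We study what becomes of this strategy for the total variation. We consider the Rudin--Osher--Fatemi functional with the unweighted anisotropic total variation of the $N\times N$ pixel grid. Its smooth part has condition number one, and its minimizer and minimal-norm subgradient are computable in polynomial time. We prove that approximating its steepest descent curve at time one is nevertheless PSPACE-complete, when the noisy image, the starting image and the accuracy are given in binary. Moreover, for suitable images with $O(N^2)$ bits per pixel, the curve has $2^{\Omega(N^2)}$ pieces, which is optimal up to the constant in the exponent. On these images, minimal-norm subgradient descent with step-sizes at most one, truncated at sign changes, needs $2^{\Omega(N^2)}$ iterations to divide the optimality gap by five. In contrast, for one-dimensional signals of length $n$ the curve has at most $3n^4$ pieces.
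\end{abstract}

\maketitle

\section*{Introduction}
The subject of this paper is the minimization of composite objectives
\begin{equation}\label{eq:comp}
f(x)=g(x)+|Ax|_1,
\end{equation}
where $g$ is convex with Lipschitz-continuous gradient and $A$ is a matrix. The direction of steepest descent of $f$ is $-\partial^-f(x)$, where $\partial^-f(x)$ is the subgradient of minimal Euclidean norm. It generates the \emph{steepest descent curve}
\begin{equation}\label{eq:curve}
\dot x(t)=-\partial^-f(x(t)),\qquad x(0)=x^0,
\end{equation}
which is the unique solution of $\dot x\in-\partial f(x)$ starting from $x^0$ (see \cite{Br}).

When $A$ is a multiple of the identity, Scagliotti and Colli Franzone \cite{SCF} built on this direction a subgradient method with constant step-size, and proved its linear convergence for strongly convex $g$. A coordinate that is about to change sign is stopped at zero, and its direction is evaluated again. They asked for methods of this kind for a general matrix $A$, and they pointed to the computation of $\partial^-f$ as a difficulty. The basic test for this program is total variation denoising \cite{ROF}, i.e.,
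\begin{equation}\label{eq:rof}
f(x)=\frac12|x-y|_2^2+J(x),\qquad J(x)=\sum_{\{i,j\}\in E}|x_i-x_j|,
\end{equation}
where $y$ is an image and $E$ is the set of pairs of horizontally or vertically adjacent pixels. Here the smooth term is perfectly conditioned and the matrix is fixed. The minimizer can be found in polynomial time by network flows \cite{Ho,CD}, and $\partial^-f(x)$ is the solution of a convex quadratic program. We show that there is a second obstacle, which persists even when $\partial^-f$ is available for free: the number and the pattern of the non-differentiability regions met along the way.

It is known that the gradient flow of a polyhedral one-homogeneous functional has finitely many affine pieces \cite{BGM}. For the total variation flow on a graph, the argument of \cite[Proposition~4.2]{KSS} bounds their number by $3^{|E|}$. In one dimension this flow coincides with the regularization path \cite{SWB}. These results concern the flow without the datum $y$. On the negative side, exponentially long paths are known for the gravitational method in linear programming \cite{MPZ} and for the lasso homotopy \cite{MY}. Predicting the run of an algorithm is PSPACE-hard for some simplex rules \cite{APR,FS} and for online gradient descent \cite{CRW}, and the type of question that we ask comes from these works. In all these constructions the matrix of the problem is designed to carry the computation. In \eqref{eq:rof} the only inputs are two images, and the interactions are planar, of equal strength and order-preserving. We are not aware of an earlier super-polynomial lower bound in this setting.

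Our main result, Theorem~\ref{thm:pspace}, states that for the objective \eqref{eq:rof} it is PSPACE-complete to decide whether two adjacent pixels of $x(1)$ are equal or differ by at least $\varepsilon$. The images $x^0,y$ and the number $\varepsilon$ are written in binary. In Theorem~\ref{thm:exp} we construct $N\times N$ images for which the curve has $2^{\Omega(N^2)}$ pieces. On these images, descent along $-\partial^-f$ with step-sizes at most one, truncated at sign changes, needs $2^{\Omega(N^2)}$ iterations to divide the optimality gap by five. Both results use a specially chosen starting image and gray levels with many digits. They concern the curve \eqref{eq:curve} and the methods that follow it, and they do not exclude efficient methods that leave it, such as proximal ones.

Section~\ref{sec:prel} collects the basic properties of the curve. In Section~\ref{sec:method} we formulate a linearly convergent method in the spirit of \cite{SCF}, and we prove that for one-dimensional signals each of its steps meets only polynomially many kinks. In Section~\ref{sec:contact} we show that an image can simulate a planar system of bodies that push each other along a line. With such bodies we build a frequency doubler in Section~\ref{sec:clock}, and an evaluator of quantified Boolean formulas in Section~\ref{sec:pspace}.

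\section{Preliminary results}\label{sec:prel}
Let $(V,E)$ be a finite graph with incidence matrix $D$, so that $J(x)=|Dx|_1$. We call \emph{differences} of $x$ the entries of $Dx$. We have
\[
\partial J(x)=\{D^T\zeta \mid |\zeta|_\infty\le1,\ \zeta_e=\sign(Dx)_e \text{ if } (Dx)_e\neq0\}.
\]
Given $y,x^0\in\R^V$, we consider the \emph{total variation flow with source $y$}:
\begin{equation}\label{eq:flow}
\dot u(\tau)\in y-\partial J(u(\tau)),\qquad u(0)=x^0.
\end{equation}
Its solution is unique, by the monotonicity of $\partial J$. Since $\partial J(\theta x)=\partial J(x)$ for $\theta>0$, the steepest descent curve of \eqref{eq:rof} is
\begin{equation}\label{eq:rescale}
x(t)=e^{-t}u(e^t-1).
\end{equation}
We denote by $v_y(x)$ the element of minimal norm of $y-\partial J(x)$. It depends on $x$ only through the signs of the differences. As $\langle p,x\rangle=J(x)$ for every $p\in\partial J(x)$, for the objective \eqref{eq:rof} we have $\partial^-f(x)=x-v_y(x)$.

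\begin{lemma}\label{lem:affine}
Let $v=v_y(u(\tau))$ and $\sigma>0$. If no difference strictly changes sign between $u(\tau)$ and $u(\tau)+\sigma v$, then $u(\tau+s)=u(\tau)+sv$ for $s\in[0,\sigma]$. Moreover, $u$ is piecewise affine, with at most $3^{|E|}$ pieces, and consecutive velocities $v,v'$ satisfy $|v'|_2^2+|v-v'|_2^2\le|v|_2^2$.
\end{lemma}
\begin{proof}
We adapt the argument of \cite{KSS}. Let $\bar u=u(\tau)$. The vector $p=y-v$ is the projection of $y$ onto $\partial J(\bar u)$, so it maximizes $\langle\cdot,v\rangle$ on this set. Hence $\langle p,v\rangle$ is the directional derivative of $J$ at $\bar u$ along $v$. Since $J$ is affine on the segment, $J(\bar u+sv)=J(\bar u)+s\langle p,v\rangle$, and therefore $p\in\partial J(\bar u+sv)$ for $s\in[0,\sigma]$. This proves the first claim.

We can thus follow a straight line until a nonzero difference vanishes. There $v$ still belongs to $y-\partial J$, which gives the inequality. Along a line each nonzero difference vanishes at most once, and $v_y$ takes at most $3^{|E|}$ values, none of which can recur.
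\end{proof}

The times at which the velocity of $u$ changes are called \emph{breakpoints}. By the pieces of the curve \eqref{eq:curve} we mean those of $u$.

\begin{defn}\label{def:trunc}
A \emph{truncated descent sequence} for \eqref{eq:rof} is a sequence $x^{k+1}=x^k-h_k\partial^-f(x^k)$, with $h_k\in[0,1]$, such that no difference strictly changes sign between $x^k$ and $x^{k+1}$.
\end{defn}

\begin{remark}\label{rem:trunc}
Such a sequence stays on the curve. Indeed, $x^{k+1}=(1-h_k)x^k+h_kv_y(x^k)$. Set $\tau_0=0$ and $1+\tau_{k+1}=(1+\tau_k)/(1-h_k)$, with $\tau_{k+1}=\infty$ if $h_k=1$. By Lemma~\ref{lem:affine} and induction, as long as $\tau_k$ is finite we have $x^k=u(\tau_k)/(1+\tau_k)$, and $u$ is affine on $[\tau_k,\tau_{k+1})$.
\end{remark}

We shall also need the usual error estimate for the explicit Euler scheme.

\begin{lemma}\label{lem:euler}
Let $f$ be as in \eqref{eq:rof}, let $h=1/K$ with $K$ a positive integer, and let $x^{k+1}=x^k-hs^k+r^k$, where $s^k\in\partial f(x^k)$ and $|r^k|_2\le h^2$. Set $\Theta=1+|x^0|_2+|y|_2+2|E|$. Then $|x^k|_2\le\Theta$ for every $k$, and $|x^K-x(1)|_2\le6\Theta\sqrt h$.
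\end{lemma}
\begin{proof}
The point $x^{k+1}$ is a convex combination of $x^k$ and of a vector of norm at most $\Theta$. Hence $|x^k|_2\le\Theta$, and similarly $|x(t)|_2\le\Theta$. On this ball the subgradients of $f$ have norm at most $2\Theta$. During the $k$-th step, the affine interpolant $\tilde x$ of the iterates satisfies $|\tilde x-x^k|_2\le3\Theta h$. The monotonicity of $\partial f$ then gives $\frac12\frac{d}{dt}|\tilde x-x|_2^2\le4\Theta\cdot3\Theta h+2\Theta h\le14\Theta^2h$.
\end{proof}

\section{Subgradient method and one-dimensional signals}\label{sec:method}
The principle of stopping at a kink and evaluating the direction again makes sense for every objective $f=g+J$. In Algorithm~\ref{alg} we freeze $\nabla g$ and apply this principle until the step-size is exhausted. By Lemma~\ref{lem:affine}, the inner loop computes the flow with source $-\nabla g(x^k)$ at time $h$.

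\begin{algorithm}
\caption{Subgradient method with constant step-size for $g+J$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=0,1,\ldots$}
\STATE $y\gets-\nabla g(x^k)$,\quad $u\gets x^k$,\quad $\tau\gets h$
\WHILE{$\tau>0$}
\STATE $v\gets v_y(u)$
\STATE $\sigma\gets\max\{s\in(0,\tau]\mid (Du)_e\,(Du+sDv)_e\ge0\ \ \forall e\in E\}$
\STATE $u\gets u+\sigma v$,\quad $\tau\gets\tau-\sigma$
\ENDWHILE
\STATE $x^{k+1}\gets u$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The outer loop is analyzed in the same way as the forward-backward method (see, e.g., \cite{BT}).

\begin{proposition}\label{prop:linear}
Let $g$ be $\mu$-strongly convex with $L$-Lipschitz gradient, let $x^*$ minimize $f=g+J$, and let $h=1/L$. Then $\Phi_k=f(x^k)-f(x^*)+\frac L4|x^k-x^*|_2^2$ satisfies $\Phi_{k+1}\le\max\{\frac12,1-\frac\mu L\}\Phi_k$.
\end{proposition}
\begin{proof}
Let $\ell=\langle\nabla g(x^k),\cdot\rangle+J$, $d=x^{k+1}-x^k$ and $r_k=|x^k-x^*|_2$. Along the flow, $\frac{d}{d\tau}\ell(u)=-|\dot u|_2^2$ and $\frac12\frac d{d\tau}|u-x^*|_2^2\le\ell(x^*)-\ell(u)$. Integration gives
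\[
\ell(x^k)-\ell(x^{k+1})\ge L|d|_2^2,\qquad \ell(x^{k+1})-\ell(x^*)\le\tfrac L2(r_k^2-r_{k+1}^2).
\]
By the quadratic upper and lower bounds on $g$, we deduce
\[
f(x^k)-f(x^{k+1})\ge\tfrac L2|d|_2^2,\qquad f(x^{k+1})-f(x^*)\le\tfrac{L-\mu}2r_k^2-\tfrac L2r_{k+1}^2+\tfrac L2|d|_2^2.
\]
It remains to insert the first inequality into the second.
\end{proof}

Everything therefore depends on the inner loop. For the $\ell_1$-norm in place of $J$, each coordinate has at most one breakpoint. For the total variation, the source can reopen differences that had vanished. On a path we can still control this effect, by a discrete version of the lap-number argument for parabolic equations (see \cite{Ma}).

\begin{theorem}\label{thm:path}
On a path with $n$ vertices, for every $x^0$ and $y$ the solution of \eqref{eq:flow} has at most $3n^4$ pieces. The same bound holds for the number of passes through the inner loop in each step of Algorithm~\ref{alg}.
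\end{theorem}
\begin{proof}
Write $(Du)_e=u_{e+1}-u_e$. On a piece the velocity is $v_i=y_i+\zeta_i-\zeta_{i-1}$, with $\zeta_0=\zeta_n=0$, and $\zeta$ is determined by $v$. Hence, in the interior of a piece, each difference vanishes either identically or nowhere. In particular, the second statement follows from the first.

Summing over a maximal block of identical coordinates, we see that the entries of all velocities lie in a fixed set with at most three elements for each block, hence with at most $3n^2$ elements. Let $\rho$ denote the rank in this ordered set. To each piece we attach two integers. The first is
\[
\mathcal V(v)=\sum_e|\rho(v_{e+1})-\rho(v_e)|<3n^3.
\]
The second is the number $\mathcal W<n$ of nonzero differences whose modulus is not strictly increasing. It suffices to prove that $(\mathcal V,\mathcal W)$ decreases lexicographically at every breakpoint.

Let $v,\zeta$ refer to the piece before the breakpoint and $v',\zeta'$ to the piece after it, and set $\delta=\zeta-\zeta'$. If $(Du)_e\ne0$ at the breakpoint, then $\delta_e=0$. If $(Du)_e=0$ and $(Dv')_e\neq0$, then $\zeta'_e=\sign(Dv')_e$. Therefore
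\begin{equation}\label{eq:delta}
\delta_e(Dv')_e\le0\quad\forall e,\qquad \sum_{i=l}^r(v_i-v'_i)=\delta_r-\delta_{l-1}.
\end{equation}
If $v'$ is constant, then $v$ is not, and $\mathcal V$ decreases. Otherwise, call \emph{plateau} a maximal interval on which $v'$ is constant. The plateaus that are local maxima or minima alternate, and they include the first and the last one. By \eqref{eq:delta}, the sum of $v-v'$ is nonnegative on a maximum and nonpositive on a minimum. So we can mark an index with $v_i\ge v'_i$ in each maximum, and one with $v_i\le v'_i$ in each minimum. The triangle inequality gives $\mathcal V(v)\ge\mathcal V(v')$.

Assume that equality holds. Then $v=v'$ at the marked indices. Between consecutive marks $v$ is monotone in the same direction as $v'$, and it is constant beyond the outermost marks. On a maximum plateau we thus have $v\le v'$, and the sign of the sum forces $v=v'$. The same equality holds on minima.

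Let $e$ be such that $(Du)_e\neq0$ at the breakpoint and $(Dv)_e>0$. Then $e$ lies between two marks between which $v$ and $v'$ are nondecreasing. We claim that $(Dv')_e>0$. If not, $e$ and $e+1$ belong to a plateau $[l,r]$. It is not extremal, because $v$ is not constant on it. Hence $\delta_{l-1}\le0$, $\delta_r\le0$ and $\delta_e=0$. Applying \eqref{eq:delta} to $[l,e]$ and to $[e+1,r]$, we get $v_e\ge v'_e=v'_{e+1}\ge v_{e+1}$, a contradiction. The case $(Dv)_e<0$ is symmetric.

Thus a difference whose modulus was strictly increasing keeps this property. A difference that is zero at the breakpoint is not counted in $\mathcal W$ afterwards. Finally, at least one difference counted in $\mathcal W$ vanishes at the breakpoint, since otherwise $v_y(u)$ would not change. Hence $\mathcal W$ decreases.
\end{proof}

\section{Contact systems and their simulation by images}\label{sec:contact}
We now turn to the grid. A linear term turns $|u_i-u_j|$ into $2\max\{u_i-u_j,0\}$. When all the other forces are small, the first function acts as a rigid link, and the second as the constraint $u_i\le u_j$. This leads to a first-order model of frictionless contact, of the type used in \cite{MV}.

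\begin{defn}
A \emph{contact system} consists of finitely many \emph{bodies} $a$, with masses $m_a>0$ and constant forces $c_a$, and of a set of \emph{arcs} $(a,b)$, in which $a$ is the \emph{lower} and $b$ the \emph{upper} body. A \emph{motion} is a Lipschitz curve $X=(X_a)$ such that $X_a\le X_b$ for every arc and, almost everywhere,
\begin{equation}\label{eq:contact}
m_a\dot X_a=c_a+\sum_{b:\,(b,a)\text{ arc}}\lambda_{ba}-\sum_{b:\,(a,b)\text{ arc}}\lambda_{ab}.
\end{equation}
The \emph{reactions} $\lambda_{ab}(t)\ge0$ are measurable and vanish when $X_a<X_b$. One body may be a \emph{wall}: its position is constant, and \eqref{eq:contact} is not imposed on it. The system is \emph{one-sided} if every body other than the wall is lower in all its arcs or upper in all its arcs.
\end{defn}

We call $c_a/m_a$ the \emph{free velocity} of $a$, and we set $|X|_m^2=\sum_am_aX_a^2$, the wall being omitted. An \emph{external force} is an additional term $e_a(t)$ at the right-hand side of \eqref{eq:contact}.

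\begin{lemma}\label{lem:contact}
Every initial position that satisfies the constraints generates a unique motion $\bar X$, and $|\dot{\bar X}|_m\le|(c_a/m_a)_a|_m$. If $X$ is a motion with the same initial position and with external force $e$, then
\[
|X(t)-\bar X(t)|_m\le\int_0^t|(e_a(s)/m_a)_a|_m\,ds.
\]
\end{lemma}
\begin{proof}
By Farkas' lemma, \eqref{eq:contact} is the gradient flow, for the norm $|\cdot|_m$, of $-\langle c,X\rangle$ plus the indicator function of the constraints. Existence and the bound on the speed follow from \cite[Th\'eor\`eme~3.1]{Br}, and the reactions of least norm are measurable. Subtract the equations for $X$ and $\bar X$, and multiply by $X-\bar X$. Each arc contributes $-\lambda_{ab}(\bar X_b-\bar X_a)-\bar\lambda_{ab}(X_b-X_a)\le0$. The estimate and the uniqueness follow.
\end{proof}

\begin{remark}\label{rem:ops}
We shall use three elementary facts.

(i) For $\omega>0$ and $\eta\neq0$, the curve $\eta X(\omega t+t_0)+\mathrm{const}$ is a motion of the system with the same masses and with forces multiplied by $\eta\omega$. The arcs are reversed if $\eta<0$.

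(ii) In a one-sided system, every reaction on a body $a$ other than the wall is at most $|m_a\dot X_a-c_a|$. So, for rational data, a bound on positions, velocities and reactions on $[0,T]$ is computable in polynomial time.

(iii) A wall at level $0$ can be removed by \emph{mirroring}. We add a copy of the system with opposite forces and reversed arcs, and we merge the two walls into an ordinary body of mass $1$ and force $0$. Then $(X,0,-X)$ is a motion, because the reactions on the merged body cancel.
\end{remark}

A \emph{model} of a graph in a grid assigns to the vertices disjoint connected sets of pixels, so that adjacent vertices receive adjacent sets.

\begin{proposition}\label{prop:embed}
Fix a finite set of positive rational masses. Consider a contact system without wall, with masses in this set and with rational forces. Let $X$ be a motion on $[0,T]$, with $T$ and $X(0)$ rational. Suppose that we are given a bound on positions, velocities and reactions, and a model of the graph of the system in the $N_0\times N_0$ grid by sets of at most $S$ pixels.

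Then, in polynomial time, we can construct a grid of side $O(SN_0)$, disjoint sets of pixels $C_a$, a rational $\eta>0$, and rational images with $|x^0|_\infty\le1$ and $|y|_\infty\le5$, such that the solution of \eqref{eq:flow} satisfies, for $\tau\in[0,2]$,
\begin{equation}\label{eq:sim}
u_i(\tau)=\eta X_a(T\tau/2)\quad\text{if } i\in C_a,\qquad u_i(\tau)=1\quad\text{if } i\notin\textstyle\bigcup_aC_a.
\end{equation}
The sets $C_a,C_b$ are adjacent for every arc $(a,b)$. Moreover, the objective \eqref{eq:rof} satisfies
\begin{equation}\label{eq:gap}
f\Big(\frac{u(\tau)}{1+\tau}\Big)-\min f\ge\frac15\big(f(x^0)-\min f\big)\qquad\forall\tau\in[0,1].
\end{equation}
The same construction works on every larger grid.
\end{proposition}
\begin{proof}
\textbf{Step 1.} We realize the masses. Let $d$ be their common denominator, and set $M=\max_a dm_a$, $\Lambda=2SM+5$ and $K=2\Lambda Sd$. Replace each pixel by a $\Lambda\times\Lambda$ block. For each body $a$, put in $C_a$ the centers of its blocks and the straight segments joining the centers of adjacent ones. For each arc, choose one pair of adjacent blocks of its two bodies and join their centers, giving each pixel to the owner of its block.

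So far $|C_a|\le2\Lambda S\le Km_a$. Since $Km_a\le2\Lambda SM\le(\Lambda-2)^2$, we can add pixels from the interior of one block, keeping $C_a$ connected, until $|C_a|=Km_a$. Two sets are now joined by exactly one grid edge if they form an arc, and by none otherwise. The remaining pixels form a nonempty \emph{background}.

\textbf{Step 2.} We define the images. Let $E'$ consist of the oriented grid edges $(i,j)$ that go from $C_a$ to $C_b$ for an arc $(a,b)$, or from some $C_a$ to the background. Define $y^\flat$ by $\langle y^\flat,x\rangle=\sum_{(i,j)\in E'}(x_j-x_i)$. Then $|y^\flat|_\infty\le4$, and
\[
\tilde J(x):=J(x)-\langle y^\flat,x\rangle=\sum_{(i,j)\in E'}2\max\{x_i-x_j,0\}+\sum_{\text{other edges}}|x_i-x_j|.
\]
Let $\omega=T/2$. Set $y^\sharp_i=\eta\omega c_a/m_a$ on $C_a$, $y^\sharp_i=0$ on the background, and $y=y^\flat+y^\sharp$. Define $u$ by \eqref{eq:sim}, and let $x^0=u(0)$. If $w$ is the indicator vector of the background, we take $\eta$ so small that $|y^\sharp|_2$ and $|u(\tau)-w|_2$ are at most $1/100$.

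We must check that $y^\sharp-\dot u\in\partial\tilde J(u)$. We give the multiplier $0$ to the edges that touch the background, and the multiplier $K\eta\omega\lambda_{ab}$ to the edge of the arc $(a,b)$. The latter is admissible as soon as it is at most $2$. By \eqref{eq:contact},
\[
\sum_{i\in C_a}(y_i^\sharp-\dot u_i)=K\eta\omega(c_a-m_a\dot X_a)=K\eta\omega\Big(\sum_b\lambda_{ab}-\sum_b\lambda_{ba}\Big).
\]
So what remains of $y^\sharp-\dot u$, after subtracting the contributions of these edges, has zero sum on $C_a$. It can be written as $D^T\zeta$, where $\zeta$ is supported on a spanning tree of $C_a$ and $|\zeta|_\infty$ is at most the $\ell_1$-norm of the remainder. This norm is proportional to $\eta$, and $u$ is constant on $C_a$, so $\zeta$ is admissible for small $\eta$. A value of $\eta$ that meets all these requirements is computed from the given bound.

\textbf{Step 3.} Up to an additive constant, $f$ equals $F(x)=\frac12|x-y^\sharp|_2^2+\tilde J(x)$, and $0\le\min F\le F(0)\le\frac12 10^{-4}$. The function $\tilde J$ vanishes at the positive multiples of $u(\tau)$, and $|w|_2\ge1$. Hence $F(x^0)\le\frac12(1.02\,|w|_2)^2$, while $F(u(\tau)/(1+\tau))\ge\frac12(0.48\,|w|_2)^2$ for $\tau\le1$. This gives \eqref{eq:gap}.
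\end{proof}

\section{A frequency doubler and the exponential lower bound}\label{sec:clock}
A body can oscillate if it is pushed back once in each period. The idea is to have these pushes delivered alternately by two bodies, which are both reset by a single body with twice the period. Iterating, we obtain exponentially many oscillations from one initial push.

From now on we use the same letter for a body and for its position. We describe a periodic piecewise affine trajectory by the vertices $(\text{time},\text{position})$ of its graph over one period.

\begin{lemma}\label{lem:clock}
For every $r\ge0$ there is a one-sided contact system with a wall at level $0$, and a motion on a time interval of length $3\cdot2^r$, with the following properties.
\begin{itemize}
\item[(a)] There are a body $s$ of mass $1$ and a body $q$ of mass $\frac12$ and force $-\frac12$. The only arcs that involve $q$ or the wall are $(s,q)$ and $(\mathrm{wall},q)$. These two bodies follow the $4$-periodic trajectories
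\[
s:\ (1,0),(2,1),(3,-4),(5,0),\qquad q:\ (1,0),(2,1),(3,0),(5,0).
\]
\item[(b)] The rest of the graph is a chain of $r$ hexagons starting at $s$. Consecutive hexagons share one vertex, and each carries one pendant vertex.
\item[(c)] The masses lie in a finite set of rationals independent of $r$. All forces, periods and vertices of trajectories are rationals with $O(r)$ bits, computable in time polynomial in $r$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi$ be the $4$-periodic trajectory $(1,4),(2,5),(3,0),(5,4)$. We call \emph{driven} a one-sided system together with a $4$-periodic motion subject to a single external force, as follows. This force equals $-7$ on $[2,3]+4\Z$ and $0$ elsewhere. It acts on a body, the \emph{handle}, which has mass $1$, force $2$ and trajectory $\pi$, and which is lower in all its arcs.

The bodies $s$, $q$ and the wall, translated upwards by $4$, form a driven system with handle $s$. The reaction between $s$ and $q$ is $1$ on $[1,2]$, and that of the wall is $\frac12$ on $[3,5]$.

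\textbf{Doubling.} Given a driven system with handle $p$, we remove the external force, and we add six bodies with the following $8$-periodic trajectories.
\[
\begin{array}{c|l|c|c}
&\text{trajectory}&\text{free velocity}&\text{mass}\\ \hline
a_1&(0,65),(2,5),(3,0),(8,65)&-30&7/25\\
a_2&(0,65),(6,5),(7,0),(8,65)&-10&7/5\\
b_1&(0,65),(2,-1935),(3,0),(8,65)&1935&301/48050\\
b_2&(0,65),(2,-1935),(7,0),(8,65)&387&15/46\\
b_3&(0,65),(2,-1935),(8,65)&1000/3&m_{b_3}\\
p'&(0,65),(2,-1935),(4,8065),(8,65)&-2000&1
\end{array}
\]
The mass $m_{b_3}$ is defined by
\begin{equation}\label{eq:ballast}
2935\,m_{b_1}+1387\,m_{b_2}+\tfrac{4000}3\,m_{b_3}=1000.
\end{equation}
It is positive, since the first two terms add up to less than $471$. The new arcs are listed below. Each reaction is constant on the given interval, where the two trajectories coincide, and it is zero on the rest of the period.
\[
\begin{array}{c|ccccc}
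\text{arc}&(p,a_1)&(p,a_2)&(b_1,a_1)&(b_2,a_2)&(b_i,p'),\ i=1,2,3\\ \hline
\text{interval}&[2,3]&[6,7]&[3,8]&[7,8]&[0,2]\\
\text{reaction}&7&7&301/25&105&i\text{-th term of \eqref{eq:ballast}}
\end{array}
\]

We check the constraints on $[0,8]$. Before its contact with $p$ we have $a_i\ge5\ge p$, and afterwards $a_i$ has slope at least $13$, while $p$ has slope at most $2$. For $i=1,2$, the body $b_i$ descends faster than $a_i$ on $[0,2]$, and then $b_i\le0\le a_i$ until they meet. Finally, $p'$ rises faster than every $b_i$ on $[2,4]$, and $p'\ge65\ge b_i$ on $[4,8]$.

We check \eqref{eq:contact}. The reactions of $a_1$ and $a_2$ on $p$ reproduce the external force that was removed. Each of $a_1,a_2,b_1,b_2,b_3$ moves with its free velocity when no reaction acts on it. On the other intervals, the equations for $a_1,a_2,b_1,b_2$ are
\begin{gather*}
\tfrac7{25}(30-5)=7=\tfrac75(10-5),\\
\tfrac7{25}(30+13)=\tfrac{301}{25}=\tfrac{301}{48050}(1935-13),\qquad
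\tfrac75(10+65)=105=\tfrac{15}{46}(387-65),
\end{gather*}
and on $[0,2]$ the equations for the $b_i$ hold by the choice of the reactions. By \eqref{eq:ballast}, the body $p'$ has the correct velocity $-2000+1000$ on $[0,2]$. It moves freely on $[4,8]$, and it needs the external force $7000$ on $[2,4]$.

Now observe that $p'(2t-2)=8065-2000\,\pi(t)$. By Remark~\ref{rem:ops}(i), the change of variables $X(t)\mapsto(8065-X(2t-2))/2000$ turns the enlarged system into a driven system with handle $p'$. The graph has gained the hexagon $p,a_1,b_1,p',b_2,a_2$ and the pendant vertex $b_3$.

\textbf{Conclusion.} We double $r$ times, and then we undo all the changes of variables. The external force now has period $4\cdot2^r$, and it vanishes on an interval of length $3\cdot2^r$. On this interval we have a motion with the required properties.
\end{proof}

\begin{theorem}\label{thm:exp}
There is $c>0$ with the following property. For every sufficiently large $N$ there are rational $N\times N$ images with $|x^0|_\infty\le1$, $|y|_\infty\le5$ and $O(N^2)$ bits per pixel, such that:
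\begin{itemize}
\item[(i)] the solution of \eqref{eq:flow} has at least $2^{cN^2}$ breakpoints in $(0,1)$;
\item[(ii)] every truncated descent sequence for \eqref{eq:rof} starting from $x^0$ satisfies
\[
f(x^k)-\min f\ge\tfrac15\big(f(x^0)-\min f\big)\qquad\forall k\le2^{cN^2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take the system of Lemma~\ref{lem:clock} with $r\ge3$, shift its time interval to $[0,3\cdot2^r]$, and mirror it. The resulting graph is a chain of $2r$ hexagons with pendant vertices, with a path of four edges in the middle.

Cut a square grid into square tiles of a large fixed side, and order the tiles so that consecutive ones share a side. Draw each hexagon as a ring in its own tile, with the pendant vertex inside. Extend its two handles to the sides shared with the previous and the next tile, and use one more tile for the middle path. This is a model with $S=O(1)$ and $N_0=O(\sqrt r)$. So Proposition~\ref{prop:embed} applies on the $N\times N$ grid for some $r$ with $cN^2\le r\le N^2$.

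The body $q$ has three breakpoints in each period of length $4$. Hence $u$ has at least $9\cdot2^{r-3}-1\ge2^r$ breakpoints in $(0,1)$, which proves (i). In the notation of Remark~\ref{rem:trunc}, no interval $(\tau_k,\tau_{k+1})$ contains a breakpoint. Thus $\tau_k<1$ for $k\le2^r$, and (ii) follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
The exponent is optimal up to a constant, by Lemma~\ref{lem:affine}. The number of bits of $y$ has the optimal order as well. Indeed, suppose that $Qy$ has integer entries. On a piece, each entry of the velocity is an average over a connected set $C$ of identical pixels, and it lies in $(Q|C|)^{-1}\Z$. Distinct velocities are thus at distance at least $1/(Q|V|^2)$, and Lemma~\ref{lem:affine} allows at most $Q^2|V|^4|v_y(x^0)|_2^2$ breakpoints. For bounded $y$, statement (i) therefore requires a common denominator $Q=2^{\Omega(N^2)}$, i.e., $\Omega(N^2)$ binary digits.
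\end{remark}

\section{PSPACE-completeness}\label{sec:pspace}
We can now state the main result. All numbers are written in binary.

\begin{theorem}\label{thm:pspace}
The following promise problem is PSPACE-complete under polynomial-time many-one reductions. The input consists of rational $N\times N$ images with $|x^0|_\infty\le1$ and $|y|_\infty\le5$, two adjacent pixels $i,j$, and a rational $\varepsilon>0$. The task is to decide whether the steepest descent curve of \eqref{eq:rof} satisfies
\[
x_i(1)\ge x_j(1)+\varepsilon\qquad\text{or}\qquad x_i(1)=x_j(1).
\]
The same question for the solution $u(1)$ of \eqref{eq:flow} is PSPACE-hard.
\end{theorem}

Contact systems preserve order, and their graph must be planar, so we use neither negations nor crossing wires. We run through all the assignments of a formula one after the other. Every occurrence of a literal is supplied by a private clock, and every quantifier by two gates that remember a value for a while. We first describe these components.

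\subsection*{Stores and lifters}
We work on a time interval $[0,T]$, $T\ge1$, and all statements refer to times in this interval. There is a common wall at level $0$. A \emph{store} is a body $q$ that is upper in all its arcs, one of which is $(\mathrm{wall},q)$. A \emph{lifter} is a body $z$ of mass $1$ and force $\alpha_z>0$, starting at $0$, whose arcs all have the form $(z,q)$ with $q$ a store. One of these stores is the \emph{output} of $z$. The others are its \emph{inputs}, and $z$ is a \emph{reader} of each of them.

At a negative position a lifter would touch no store and would move upwards. Therefore
\begin{equation}\label{eq:lifter}
0\le z(t)\le\alpha_zT,\qquad\int_0^T\sum_q\lambda_{zq}\,dt=\alpha_zT-z(T)\le\alpha_zT.
\end{equation}
A store is \emph{open} when $q>\alpha_zT$ for each of its readers $z$, and \emph{closed} when $q=0$. An open store does not touch its readers, while a closed store holds them at $0$.

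\subsection*{Clocks}
Let $P\ge8$ and $\varphi$ be rational, and let $z$ be a lifter with force $\alpha$. We rescale and shift the motion of Lemma~\ref{lem:clock} so that the trajectory of $q$ has period $P$, is positive exactly on $(\varphi,\varphi+P/2)+P\Z$, and has slopes $\pm\Sigma$ there, with $\Sigma=20\alpha T$. With $r=O(\log(2T))$ we can arrange that this motion $\bar X$ is defined on $[0,T]$. We start the bodies at $\bar X(0)$, and we make $z$ the only reader of $q$. We call this a \emph{clock of period $P$ and phase $\varphi$} for $z$.

\begin{lemma}\label{lem:signal}
The store $q$ of the clock is open on $[\varphi+\frac12,\varphi+\frac P2-\frac12]+P\Z$ and closed on $[\varphi+\frac P2+\frac12,\varphi+P-\frac12]+P\Z$.
\end{lemma}
\begin{proof}
The reaction of $z$ is an external force for the clock. By Lemma~\ref{lem:contact} and \eqref{eq:lifter}, both $|q-\bar q|$ and $|s-\bar s|$ are at most $2\alpha T$. On the first set $\bar q\ge\Sigma/2=10\alpha T$, so $q$ is open.

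Let $t$ belong to the second set, and let $t'=\max\{0,t-\frac12\}$. On $[t',t]$ we have $\bar q=0$ and $\bar s\le-\Sigma$, so $s<0$ does not touch $q$. The function $\Psi=\frac12q+z\geq0$ vanishes exactly when $q$ does. Where it is positive, $\dot\Psi\le-\Sigma/2+\alpha\le-9\alpha T$. Since $\Psi(t')\le2\alpha T$, and $\Psi(t')=0$ if $t'=0$, we conclude that $\Psi(t)=0$.
\end{proof}

\subsection*{Gates}
Fix an integer $R\ge2$. A \emph{gate} has a \emph{holding time} $\Delta\ge3$, a period $P=36R\Delta$, and a set of \emph{sampling times} $t_*+P\Z$. It consists of a store $q$ of mass $1$ and force $-\beta$, starting at $0$, and of at most $R$ lifters with output $q$ and force $\alpha=3\Delta\beta$. We let $\beta$ be $2T$ times the sum of the forces of the readers of $q$, or $\beta=1$ if there is no reader. In particular, $q$ is open when $q\ge\beta$.

Each lifter has some \emph{data inputs}. It also reads two private clocks of period $P$, with phases $t_*-\frac12$ and $t_*+\frac32-\frac P2$. By Lemma~\ref{lem:signal}, both clocks are open on $[t_*,t_*+1]+P\Z$, and at least one is closed outside the \emph{windows} $[t_*-1,t_*+2]+P\Z$.

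The next lemma says that a gate computes a disjunction of conjunctions, regardless of what its inputs did in earlier windows.

\begin{lemma}\label{lem:gate}
Let $t_*$ be a sampling time with $W=[t_*-1,t_*+2]\subset[0,T]$, and let $I=[t_*+1,t_*+1+\Delta]$.
\begin{itemize}
\item[(i)] If some lifter has all its data inputs open on $W$, then $q\ge\beta$ on $I$.
\item[(ii)] If every lifter has a data input that is closed on $W$, then $q=0$ on $I$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On $[t_*,t_*+1]$ this lifter $z$ can touch only $q$, so $\dot z+\dot q\ge\alpha-\beta$. Since $q\ge z\ge0$, we get $q(t_*+1)\ge(\alpha-\beta)/2\ge(\Delta+1)\beta$. Afterwards $\dot q\ge-\beta$.

(ii) Suppose that $q(t)>0$ for some $t\in I$, and let $t'<t$ be the last earlier time with $q(t')=0$. Let $\Psi$ be the sum of the positions of $q$, of its lifters and of its readers. Then $\Psi(t')=0<\Psi(t)$.

On $(t',t)$ the wall does not act on $q$. Each lifter or reader $z$ satisfies $\dot z+\lambda_{zq}\le\alpha_z$, and the left-hand side vanishes almost everywhere on $\{z=0\}$. The forces of the readers add up to at most $\beta/2$. The lifters of the gate can be positive only in windows that precede $W$. If $\nu\geq1$ of these meet $(t',t)$, then $t-t'\ge\nu P-1\ge\nu P/2$. In every case $\nu\le2(t-t')/P$, and so
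\[
\Psi(t)\le-\frac\beta2(t-t')+3R\alpha\nu\le\Big(-\frac\beta2+\frac{6R\alpha}P\Big)(t-t')=0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
\textbf{Membership.} We run the scheme of Lemma~\ref{lem:euler} with $K\ge(30\Theta/\varepsilon)^2$, rounding each iterate with an error at most $h^2$. The iterate and the counter have polynomially many bits, and $|x^K-x(1)|_2\le\varepsilon/5$.

\textbf{The system.} It is PSPACE-complete to decide the truth of a formula
\[
\mathsf Q_n\xi_n\cdots\mathsf Q_1\xi_1\ \psi(\xi_1,\ldots,\xi_n),\qquad \mathsf Q_j\in\{\forall,\exists\},
\]
with $\psi$ in disjunctive normal form. This is the complement of the usual version in conjunctive normal form \cite{SM}. Let $R\ge2$ bound the number of terms of $\psi$. Denote by $\psi_j(\xi)$ the truth value of $\mathsf Q_j\xi_j\cdots\mathsf Q_1\xi_1\,\psi$, which depends only on $\xi_{j+1},\ldots,\xi_n$. Set $B=72R$ and, for $0\le j\le n$ and $\xi\in\{0,1\}^n$,
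\[
P_j=B^{j+2},\qquad\Delta_j=2B^{j+1},\qquad t_j(\xi)=1+2j+\sum_{i=1}^jP_{i-1}+\sum_{i=j+1}^n\xi_iP_{i-1}.
\]
The class of $t_j(\xi)$ modulo $P_j$ does not depend on $\xi$, and neither does the number $t_n$. Let $T=2(t_n+1)$. We use the following gates. Those with index $j$ have period $P_j$ and holding time $\Delta_j$.
\begin{itemize}
\item $G_0$ samples at the times $t_0(\xi)+P_0\Z$. It has one lifter for each term of $\psi$. For each literal ``$\xi_j=\epsilon$'' of the term, the lifter has as a data input a private clock of period $2P_{j-1}$ and phase $(\epsilon-\frac12)P_{j-1}$.
\item For $j\ge1$, the gate $H_j$ samples at the times $t_j(\xi)-P_{j-1}+P_j\Z$. It has one lifter, which reads the store of $G_{j-1}$.
\item For $j\ge1$, the gate $G_j$ samples at the times $t_j(\xi)+P_j\Z$. If $\mathsf Q_j=\forall$, it has one lifter, which reads the stores of both $H_j$ and $G_{j-1}$. If $\mathsf Q_j=\exists$, it has two lifters, which read one of these stores each.
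\end{itemize}
The forces are fixed in the order $G_n,H_n,G_{n-1},\ldots,G_0$, and then the clocks are built. Since $\log T=O(n\log B)$, the system and its initial position are computable in polynomial time. The system is one-sided, and its masses lie in a fixed finite set.

\textbf{Correctness.} We claim that, for every $\xi$, on the interval $[t_j(\xi)+1,t_j(\xi)+1+\Delta_j]$ the store of $G_j$ is at least its parameter $\beta$ if $\psi_j(\xi)$ is true, and is zero otherwise.

Let $j=0$. Since $B$ is even, for every $i$ each point of $[t_0(\xi)-1,t_0(\xi)+2]$ is within distance $3+P_{i-1}/(B-1)\le P_{i-1}/4$ of the set $\xi_iP_{i-1}+2P_{i-1}\Z$. By Lemma~\ref{lem:signal}, in this window the clocks of the true literals are open and those of the false ones are closed. Lemma~\ref{lem:gate} gives the claim.

Let $j\ge1$, and let $\xi^0,\xi^1$ be obtained from $\xi$ by setting $\xi_j=0$ and $\xi_j=1$. The gate $H_j$ samples at $t_j(\xi)-P_{j-1}=t_{j-1}(\xi^0)+2$. By induction, throughout that window its input is open or closed according to $\psi_{j-1}(\xi^0)$. Since $\Delta_j=2P_{j-1}$, Lemma~\ref{lem:gate} shows that the store of $H_j$ still displays this value on $[t_j(\xi)-1,t_j(\xi)+2]$. On the same window the store of $G_{j-1}$ displays $\psi_{j-1}(\xi^1)$, because $t_j(\xi)=t_{j-1}(\xi^1)+2$. Applying Lemma~\ref{lem:gate} to $G_j$ proves the claim.

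Finally, $t_n+1\le\Delta_n$. Hence, on $[T/2,T]$, the store $q$ of $G_n$ satisfies $q\ge1$ if the formula is true, and $q=0$ otherwise.

\textbf{Planarity.} Delete the wall. Each clock is a chain of hexagons with pendant vertices, attached to the rest by a single edge. Each quantifier creates one cycle, of length four or six, and no two of these cycles share an edge. So every block of the graph is an edge or a cycle, and the graph can be drawn with all its vertices on the outer face. It remains planar when we put the wall back. Mirroring glues two planar graphs at one vertex, and so it preserves planarity.

By \cite{TT}, a planar graph can be drawn in polynomial time on an integer grid of linear side, as follows. The vertices are disjoint horizontal segments, and the edges are vertical segments with disjoint interiors, which meet only the segments of their two ends. Assigning the interior points of each edge to one of its ends, we obtain a model.

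\textbf{Conclusion.} We apply Proposition~\ref{prop:embed} to the mirrored system, with the bound of Remark~\ref{rem:ops}(ii). Let $i\in C_q$ and $j\in C_{\mathrm{wall}}$ be adjacent pixels. For every $\tau\in[1,2]$, the difference $u_i(\tau)-u_j(\tau)$ is at least $\eta$ if the formula is true, and zero otherwise. Taking $\tau=1$ gives the last statement of the theorem. By \eqref{eq:rescale} we have $x(1)=e^{-1}u(e-1)$, and $e-1\in[1,2]$, so the first statement follows with $\varepsilon=\eta/3$.
\end{proof}

\begin{remark}
The theorems carry over to two methods with constant step-size. For $g(x)=\frac12|x-x^0-y|_2^2$ and $h=1/L=1$, the first iterate of Algorithm~\ref{alg} is $u(1)$. So a single step can require $2^{\Omega(N^2)}$ passes through the inner loop, and it is PSPACE-hard to approximate its result by any means. By Lemma~\ref{lem:euler}, it is also PSPACE-hard to approximate the $K$-th iterate of the classical subgradient method for \eqref{eq:rof} with step-size $1/K$, whichever subgradients are selected. Here $K$ and the accuracy are written in binary.
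\end{remark}

\begin{remark}
High accuracy is essential in Theorem~\ref{thm:pspace}. By Lemma~\ref{lem:euler}, the problem can be solved in time polynomial in the input size and in $1/\varepsilon$.
\end{remark}

\section*{Conclusions}
Stopping at kinks and evaluating the minimal-norm subgradient again gives, for strongly convex problems with total variation, a method with constant step-size and linear convergence. The cost of one step depends sharply on the dimension of the signal. It is polynomial on a path. On the square grid, with the anisotropic total variation and suitable high-precision data, a step can meet exponentially many kinks, and its outcome is PSPACE-hard to predict. Hence a fast routine for $\partial^-f$ is not enough to extend the approach of \cite{SCF} to images. Unless $\mathrm P=\mathrm{PSPACE}$, a method that is polynomial in the number of digits of the data and of the accuracy cannot track the steepest descent curve from every starting point.

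Our construction does not cover the isotropic total variation, nor the particular starting point $x^0=y$. We leave both cases open.

\end{document}
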